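\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eqdef}{\overset{\text{def}}{=}}
\newcommand{\E}[1]{\mathbf{E}\left[#1\right]}
\newcommand{\Ek}[1]{\mathbf{E}_k\left[#1\right]}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\Tr}[1]{\mathbf{Tr}\left(#1\right)}
\newcommand{\Rank}[1]{\mathbf{Rank}\left(#1\right)}
\newcommand{\Range}[1]{\mathbf{Range}\left(#1\right)}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\uni}{\texttt{SATAX\_uni}}
\newcommand{\ada}{\texttt{SATAX\_ada}}
\newcommand{\gram}{\texttt{SATAX\_gram}}
\newcommand{\mix}{\texttt{SATAX\_mix}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{The Limits of Sketching with the Current Iterate\\ when Computing the Pseudoinverse}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
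\maketitle

\begin{abstract}
We study how much the \texttt{SATAX} method of Gower and Richt\'arik for the Moore-Penrose pseudoinverse can gain by sketching with its own iterates $X_k$. We prove that their adaptive variant, started at $\alpha A^\top$, converges almost surely to $A^\dagger$ if $0<\alpha\norm{A}_2^2\le2$, and that the constant $2$ is sharp. From their recommended starting point, there are matrices with condition number below $2$ on which it converges to a matrix of the wrong rank with probability arbitrarily close to one. We then bound the worst-case number of iterations needed for constant relative accuracy, for $n\times n$ matrices with large condition number $\kappa\ge n$, sketch size $\tau\le n/5$ and $\alpha=\norm{A}_2^{-2}$. Up to a factor $\log\kappa$, the adaptive method needs $(n/\tau)\kappa^4$ iterations, as many as uniform sketching. Sketching with $X_kX_k^\top$ needs at least order $(n/\tau)\kappa^6$. Yet choosing among these three sketches at random needs only $O((n/\tau)\kappa^3\log\kappa)$. The exponent $3$ is optimal among all rules that sample columns uniformly from a product of boundedly many iterates, copies of $A$ and their transposes.
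\end{abstract}
{\footnotesize {\bf MSC classes:} 15A09, 65F10, 65F20, 68W20, 68Q25}

\section{Introduction}

When a matrix $A$ is too large to factor, its pseudoinverse $A^\dagger$ has to be approximated iteratively. The classical tool is the Newton-Schulz iteration~\cite{BC}, which multiplies full matrices at every step. Gower and Richt\'arik~\cite{GR} proposed a method with cheaper steps, \texttt{SATAX}, which projects the current iterate onto a random sketch of the equation $A^\top AX=A^\top$. They proved linear convergence for sketches drawn from a fixed distribution. With uniformly sampled coordinates, the resulting iteration bound grows as the fourth power of the condition number $\kappa$.

To avoid this dependence they suggested building the sketch from the iterate. Columns of $(A^\top A)^\dagger$ would be ideal sketches, and $X_kX_k^\top$ approximates this matrix once $X_k$ is close to $A^\dagger$. They found that columns of $X_k$ itself work better in practice, and the resulting method \ada{} is one of the two general purpose methods in their experiments. Their convergence theorem covers neither choice.

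In this paper we determine what such sketches can achieve. First, \ada{} need not converge to $A^\dagger$. Started at $\alpha A^\top$ with $\alpha>0$, it succeeds almost surely on every matrix with given singular values $\sigma_1\ge\dots\ge\sigma_r>0$, $r\ge2$, if and only if $\alpha\sigma_1^2\le2$. Apart from the endpoint, this is the classical condition for the Newton-Schulz iteration. The value of $\alpha$ recommended in~\cite{GR} can violate it. Second, each of the three sketches needs order $\kappa^4$ iterations or more when used alone, whereas their mixture needs only order $\kappa^3\log\kappa$. Third, no way of scheduling these sketches, or others formed by taking products, has an exponent below $3$. Table~\ref{tab} summarizes the bounds.

\begin{table}[h]\centering
\begin{tabular}{llll}\hline
columns sampled from & lower bound & upper bound & converges on every $A$\\\hline
$I$ & $\kappa^4$ & $\kappa^4\log\kappa$ & for all $\alpha$ \cite{GR}\\
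$X_k$ & $\kappa^4$ & $\kappa^4\log\kappa$ & iff $\alpha\sigma_1^2\le2$\\
$X_kX_k^\top$ & $\kappa^6$ & & \\
one of the three, at random & $\kappa^3$ & $\kappa^3\log\kappa$ & for all $\alpha$\\
any product of bounded length & $\kappa^3$ & & \\\hline
\end{tabular}
\caption{Worst-case iterations to reach relative error $1/4$, in units of $n/\tau$ and up to constants. The bounds are for $n\times n$ matrices, $\tau\le n/5$, $\alpha=\sigma_1^{-2}$ and large $\kappa\ge n$; see Corollary~\ref{cor}.}\label{tab}
\end{table}

Using an approximate inverse to speed up its own computation goes back at least to the self-preconditioning of Chow and Saad~\cite{CS}. Within the sketch-and-project family~\cite{GR15} it first appears in AdaRBFGS~\cite{GR16}, a different update for positive definite matrices. The existing theory of this family does not apply to \ada. The rates in~\cite{DR}, and the pseudoinverse methods in~\cite{LAPZ}, concern fixed distributions. The adaptive rules in~\cite{GMMN} choose from a fixed list of sketches. The general theorem in~\cite{PJM} assumes that the search directions cannot become confined to a subspace, which is exactly what happens in our counterexamples.

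Our lower bounds concern the \texttt{SATAX} update. Methods that keep a second sequence, such as accelerated sketch-and-project~\cite{GHRS} or extended Kaczmarz~\cite{ZF}, lie outside this model and can have a smaller exponent. See~\cite{DEM} for lower bounds on general matrix-vector algorithms for a single linear system.

\subsection{The \texttt{SATAX} method}

Let $A\in\R^{m\times n}$ have rank $r\ge1$ and thin SVD $A=U\Sigma V^\top$, where $\Sigma=\diag(\sigma_1,\dots,\sigma_r)$. Put $M\eqdef\Sigma^2$ and $\kappa\eqdef\sigma_1/\sigma_r$. The method of~\cite{GR} is
\begin{equation}\label{eq:satax}
\boxed{X_{k+1}=X_k-A^\top AS\,\big(S^\top(A^\top A)^2S\big)^\dagger S^\top A^\top(AX_k-I).}
\end{equation}
We always start at $X_0=\alpha A^\top$ with $\alpha>0$, and write $\theta\eqdef\alpha\sigma_1^2$. The value recommended in~\cite[Section~5.1]{GR} is
\begin{equation}\label{eq:default}
\alpha=\min\{m,n\}/\norm{A}_F^2 .
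\end{equation}
The sketch is $S=\mathbb{S}_kI_{:C}$. Here $\mathbb{S}_k$ is a matrix with $n$ rows, and $I_{:C}$ selects a fresh, uniformly random set $C$ of $\tau$ of its columns.

Since $A^\top=A^\top AA^\dagger$, a step subtracts from $X_k-A^\dagger$ its orthogonal projection onto $\Range{A^\top AS}$. By induction $X_k=VW_kU^\top$ for an $r\times r$ matrix $W_k$, with $W_0=\alpha\Sigma$. Define
\[
R_k\eqdef W_k-\Sigma^{-1},\qquad Y_k\eqdef\Sigma W_k=I+\Sigma R_k .
\]
Then $R_{k+1}=(I-Z_k)R_k$, where $Z_k$ is the orthogonal projector onto $\Range{F_k\Omega_k}$. For the three sketches proposed in~\cite{GR}, these matrices are as follows.
\begin{center}
\begin{tabular}{lllll}\hline
method & $\mathbb{S}_k$ & $F_k$ & $\Omega_k$ & $\omega$\\\hline
\uni & $I$ & $M$ & $V^\top I_{:C}$ & $\tau/n$\\
\ada & $X_k$ & $MW_k=\Sigma Y_k$ & $U^\top I_{:C}$ & $\tau/m$\\
\gram & $X_kX_k^\top$ & $MW_kW_k^\top$ & $V^\top I_{:C}$ & $\tau/n$\\\hline
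\end{tabular}
\end{center}
The number $\omega$ is the probability that a given column is selected. The name \gram{} is ours.

\begin{lemma}\label{lem:basic}
For each of the three sketches and any $g>0$ with $g\ge\norm{F_k}$,
\begin{gather}
R_{k+1}^\top R_{k+1}=R_k^\top R_k-R_k^\top Z_kR_k,\label{eq:mono}\\
Z_k\succeq g^{-2}F_k\Omega_k\Omega_k^\top F_k^\top,\qquad \Ek{\Omega_k\Omega_k^\top}=\omega I.\label{eq:Z}
\end{gather}
For the adaptive sketch, $F_k^\top R_k=Y_k^\top(Y_k-I)$.
\end{lemma}
\begin{proof}
Identity~\eqref{eq:mono} holds because $Z_k$ is a projector. The projector onto the range of a matrix $G$ dominates $GG^\top/g^2$ whenever $\norm{G}\le g$, and $\norm{\Omega_k}\le1$. The expectation follows from $\E{I_{:C}I_{:C}^\top}=\omega I$, and the last claim from $\Sigma R_k=Y_k-I$.
\end{proof}

\subsection{Notation}
We write $\norm{\cdot}$ for the Euclidean and spectral norms, $\norm{\cdot}_F$ for the Frobenius norm, and $\mathbf{E}_k$ for expectation given the first $k$ steps. Within a single step we drop the index $k$ and mark the next value by a subscript $+$. Constants in $O(\cdot)$ are absolute unless stated otherwise, and arithmetic is exact. For $0<\epsilon<1$ let
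\[
T_\epsilon\eqdef\min\{k:\ \norm{X_k-A^\dagger}_F\le\epsilon\norm{A^\dagger}\}.
\]
By~\eqref{eq:mono} the error never increases, so the accuracy reached at time $T_\epsilon$ is kept.

\section{A Sharp Threshold for the Adaptive Method}

\subsection{Convergence}

The adaptive method always has a limit, but the limit may miss part of $A^\dagger$.

\begin{theorem}\label{thm:limit}
Let $\alpha>0$ and $1\le\tau\le m$. Almost surely the iterates of \ada{} converge to $X_\infty=A^\dagger(I-UQU^\top)$ for a random orthogonal projector $Q\in\R^{r\times r}$, and
\[
\Rank{A}-\Rank{X_\infty}=\Rank{Q}\le\#\{i:\ \alpha\sigma_i^2>2\}.
\]
In particular, $X_k\to A^\dagger$ almost surely if $\theta\le2$.
\end{theorem}
\begin{proof}
Since $F_k=\Sigma+MR_k$, we have $\norm{F_k}\le g\eqdef\sigma_1+\sigma_1^2\norm{R_0}$ for all $k$. By Lemma~\ref{lem:basic},
\begin{equation}\label{eq:decr}
\Ek{\norm{R_k}_F^2-\norm{R_{k+1}}_F^2}\ge\omega g^{-2}\norm{Y_k^\top(Y_k-I)}_F^2 .
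\end{equation}
Summing over $k$ shows that $Y_k^\top(Y_k-I)\to0$ almost surely. The sequence $Y_k$ is bounded, and each of its limit points satisfies $Y^\top Y=Y^\top$. Such a $Y$ is symmetric and idempotent. Thus $Y=I-Q$ for an orthogonal projector $Q$, and the corresponding error is $R_\infty=-\Sigma^{-1}Q$.

By~\eqref{eq:mono} the matrices $R_k^\top R_k$ converge. Their limit is $QM^{-1}Q$, which has the same range as $Q$. Hence all limit points coincide and $W_k\to\Sigma^{-1}(I-Q)$.

Let $0\ne x\in\Range{Q}$. Then $\norm{R_0x}\ge\norm{R_\infty x}=\norm{\Sigma^{-1}x}$. Equality would force $Z_kR_kx=0$ for all $k$. That would give $R_0x=-\Sigma^{-1}x$, or $\alpha\Sigma x=0$, which is impossible. Therefore
\[
0<\norm{R_0x}^2-\norm{\Sigma^{-1}x}^2=\alpha\,x^\top(\alpha M-2I)x .
\]
So $\alpha M-2I$ is positive definite on $\Range{Q}$, and it has at least $\Rank{Q}$ positive eigenvalues.
\end{proof}

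\subsection{Counterexamples above the threshold}

If $\theta>2$, the first column $(\theta-1)e_1/\sigma_1$ of $R_0$ is longer than $-e_1/\sigma_1$, the value it would have if the first column of $W$ were zero. A sequence of projections can reverse a vector while barely shortening it. This is a familiar device in counterexamples about products of projections; see~\cite{KM}. Here the projections are generated by the iterates, so we must design the rows of $A$ that produce them.

Let $r=2$. To \emph{apply} a vector $u\in\R^2$ means to perform the step in which $Z$ projects onto the span of $MWu$. This is what \ada{} does when all selected rows of $U$ are nonzero multiples of $u^\top$.

\begin{lemma}\label{lem:steer}
Let $r=2$ and $\theta>2$. There are vectors $u_1,\dots,u_L$, depending continuously on a parameter $\varepsilon\in[0,\varepsilon_0]$ with $\varepsilon_0>0$, none a multiple of $e_1$, such that applying them in order takes $W_0=\alpha\Sigma$ to $\diag(-\varepsilon/\sigma_1,\,1/\sigma_2)$. At each of these steps $MWu\ne0$.
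\end{lemma}
\begin{proof}
First apply $e_2$. This gives $R=pe_1^\top$ with $p=(\theta-1)e_1/\sigma_1$. From now on $R$ keeps the form $pe_1^\top$. The matrix $W=\Sigma^{-1}+pe_1^\top$ is singular exactly when $p$ lies on the vertical line $\mathcal{L}=\{p:\ e_1^\top p=-1/\sigma_1\}$.

Suppose $0\ne p\notin\mathcal{L}$, and let $p'\ne p$ lie on the circle with diameter $[0,p]$. Since $p-p'\perp p'$, applying $u=(MW)^{-1}(p-p')$ takes $p$ to $p'$. Distinct points $p'$ give nonparallel vectors $u$, so at most one point requires a multiple of $e_1$. If $p'$ is obtained by turning $p$ through an acute angle $\varphi$, then $\norm{p'}=\norm{p}\cos\varphi$.

Choose $K\ge3$ with $(\theta-1)\cos^K(\pi/K)>1$. Then $K$ turns through $\pi/K$ end strictly to the left of $\mathcal{L}$, and so do $K$ turns through angles close to $\pi/K$. Perform $K-1$ such turns. At each one, avoid the finitely many angles that land on $\mathcal{L}$ or require a multiple of $e_1$.

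The circle of the resulting point $p\notin\mathcal{L}$ contains a point to the left of $\mathcal{L}$, and it contains $0$, which is to the right. So it crosses $\mathcal{L}$ transversally at two points. At least one of them is reached by a vector that is not a multiple of $e_1$. By transversality, this point extends to a continuous family $p'(\varepsilon)$ on the circle with $e_1^\top p'(\varepsilon)=-(1+\varepsilon)/\sigma_1$. Move to $p'(\varepsilon)$. Finally apply $e_2$. Since $MWe_2=\sigma_2e_2$, this sets the second coordinate of $p$ to zero.
\end{proof}

For a numerical instance of the mechanism, take $\Sigma=\diag(3,1)$ and $\alpha=1$. Applying $(1,-9\sqrt3)^\top$ and then $(\sqrt3,7)^\top$ gives
\[
\begin{pmatrix}3&0\\0&1\end{pmatrix}\ \longmapsto\
\begin{pmatrix}1&0\\2/\sqrt3&1\end{pmatrix}\ \longmapsto\
\begin{pmatrix}0&0\\1/\sqrt3&1\end{pmatrix}.
\]
All later search directions are multiples of $e_2$, so the first row stays zero.

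We now turn the vectors of Lemma~\ref{lem:steer} into the rows of a matrix. Fix $\delta>0$ such that $G\eqdef I-\delta^2\sum_ju_ju_j^\top\succ0$ for all $\varepsilon\in[0,\varepsilon_0]$. Choose an orthonormal basis $o_1,o_2$ such that, at $\varepsilon=0$, neither $G^{1/2}o_1$ nor $G^{1/2}o_2$ is a multiple of $e_1$. Let $U_\varepsilon$ have as rows the vectors
\[
\delta u_1,\ \dots,\ \delta u_L,\ G^{1/2}o_1,\ G^{1/2}o_2,
\]
each divided by $\sqrt\tau$ and repeated $\tau$ times. Then $U_\varepsilon$ has $m_1=\tau(L+2)$ rows and $U_\varepsilon^\top U_\varepsilon=I$.

\begin{theorem}\label{thm:fail}
Let $\tau\ge1$, $r\ge2$, $\sigma_1\ge\dots\ge\sigma_r>0$ and $\alpha\sigma_1^2>2$. There are a matrix $B$ of full column rank with these singular values and a number $\varrho>0$ with the following property. For every $N\ge1$, when \ada{} is run on $A=I_N\otimes B$, the deficiency $\Rank{A}-\Rank{X_\infty}$ stochastically dominates a $\mathrm{Binomial}(N,\varrho)$ variable.
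\end{theorem}
\begin{proof}
Let $B_1=U_0\diag(\sigma_1,\sigma_2)$ and $B=\diag(B_1,\sigma_3,\dots,\sigma_r)$. If $X_k$ has the block structure of $A^\top$, then each column of $A^\top AX_k$ is supported in one block. Hence the block structure is preserved, and each copy of $B_1$ performs the adaptive step with those selected rows that belong to it.

Condition on the number of rows selected from each copy of $B_1$ at each step. Almost surely every copy is visited infinitely often. Given these numbers, the selected subsets are independent and uniform. At the $j$th visit to a copy, all of its selected rows are repetitions of $u_j$ with probability at least $m_1^{-\tau}$. So the copies, independently and each with probability at least $\varrho=m_1^{-\tau L}$, apply $u_1,\dots,u_L$ in order.

Such a copy reaches $W=\diag(0,1/\sigma_2)$. There $\Range{MW}$ is spanned by $e_2$ and $\Range{R}$ by $e_1$. Thus $ZR=0$ for every sketch, and the block has rank one forever.
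\end{proof}

Theorems~\ref{thm:limit} and~\ref{thm:fail} show that the threshold $\theta=2$ is exact for every spectrum with $r\ge2$ and every sketch size. The recommended start can lie above it even for well conditioned matrices.

\begin{corollary}
For every $\tau$ there is $\varrho>0$ such that, for every $N\ge1$, some matrix $A$ with $4N$ columns, full column rank and $\kappa<2$ has the following property. With probability at least $1-e^{-\varrho N/8}$, \ada{} with the start~\eqref{eq:default} converges to a matrix of rank at most $(4-\varrho/2)N$.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:fail} with $\alpha=1$ and squared singular values $\frac94,\frac7{12},\frac7{12},\frac7{12}$. Then $\kappa^2=27/7$ and $\norm{A}_F^2=4N$, so~\eqref{eq:default} gives $\alpha=1$. The probability bound is Chernoff's.
\end{proof}

The constant $\varrho$ is very small, and we do not claim that failure is typical. Once the rank has dropped, switching to the Newton-Schulz iteration as in~\cite[Section~5.1]{GR} does not help, because $X\mapsto X(2I-AX)$ cannot increase the rank.

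\subsection{Stability of the counterexample}

The construction above lands exactly on a singular matrix. We now show, for $\tau=1$ and rank two, that failure does not depend on this coincidence. An iterate that slightly overshoots the singular matrix can never return.

\begin{theorem}\label{thm:open}
Let $\tau=1$, $n\ge2$, $\sigma_1>\sigma_2>0$ and $\alpha\sigma_1^2>2$. There is a rank two matrix $A$ with $n$ columns and these nonzero singular values such that, for all rank two $\tilde A$ near $A$ and all $\tilde\alpha$ near $\alpha$, \ada{} started at $\tilde\alpha\tilde A^\top$ fails to converge to $\tilde A^\dagger$ with positive probability.
\end{theorem}

For $n=2$ these matrices form an open set. For $n=4$, $(\sigma_1^2,\sigma_2^2)=(3,1)$ and $\alpha=1$, the theorem covers the start~\eqref{eq:default}, since the matrix below has at least four rows.

\begin{proof}
We first exhibit an invariant set. In rank two, after one step with $Z\ne0$ we have $R=pq^\top$ for a unit vector $q$ that does not change afterwards. Let $q,q_\perp$ be orthonormal and put
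\[
w\eqdef Yq=q+\Sigma p=sq+hq_\perp,\qquad \nu\eqdef q^\top M^{-1}q,\qquad \xi\eqdef q^\top M^{-1}w/\nu=s+\gamma h,
\]
where $\gamma=q^\top M^{-1}q_\perp/\nu$. Suppose that every row of $U$ is a nonzero multiple of some $aq+q_\perp$ with $|a|\le a_0$, and that $16a_0|\gamma|\le1$. In this proof $O(\cdot)$ depends only on $a_0$ and on upper and lower bounds for the singular values.

Selecting such a row gives $y\eqdef Y(aq+q_\perp)=aw+q_\perp$ and
\[
w_+=w-My\,\frac{y^\top(w-q)}{y^\top My},\qquad y^\top(w-q)=h-as+a\norm{w}^2 .
\]
For small $w$ we therefore have $w_+=O(\norm{w})$. Since $q^\top y=as$, we also have $\xi_+-\xi=O(\norm{w}^2)$. The identity $y^\top(w_+-q)=0$ reads $(1+ah)h_+=as(1-s_+)$, so $|h_+|\le2a_0|s|$ for small $w$.

For $\eta>0$ consider the conditions
\begin{equation}\label{eq:trap}
\xi<0,\qquad |h|<8a_0|\xi|,\qquad \norm{p}^2<\nu+\eta .
\end{equation}
Because $\norm{p}^2=\nu-2\nu\xi+w^\top M^{-1}w$, they imply $\norm{w}^2\le\sigma_1^2\eta$. They also imply $|s|\le\frac32|\xi|$, and hence $\norm{w}=O(|\xi|)$. If $\eta$ is small enough, it follows that
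\[
|\xi_+-\xi|\le|\xi|/2,\qquad |h_+|\le3a_0|\xi|\le6a_0|\xi_+| .
\]
Moreover $\norm{p_+}\le\norm{p}$. So~\eqref{eq:trap} is preserved whichever row is selected. Convergence to the pseudoinverse would mean $w\to q$, which contradicts $\xi<0$.

Now take $A=[\,U_\varepsilon\Sigma\ \ 0\,]$. No row of $U_0$ is a multiple of $e_1$. So one value of $a_0$ works for all small $\varepsilon$, all $q$ near $e_1$ and all $U$ near $U_\varepsilon$. Fix $a_0$, then $\eta$, and then $\varepsilon>0$ with $(1+\varepsilon)^2<1+\sigma_1^2\eta$. After $u_1,\dots,u_L$ are applied we have $q=e_1$, $\gamma=h=0$, $\xi=-\varepsilon$ and $\norm{p}^2=(1+\varepsilon)^2/\sigma_1^2$. Thus~\eqref{eq:trap} holds.

All search directions along this path are nonzero, so its endpoint depends continuously on $(\alpha,\Sigma,U)$. Since $\sigma_1>\sigma_2$, the factors $\Sigma$ and $U$ can be chosen continuously on the rank two matrices near $A$. Hence the same $L$ selections, which occur with probability $m_1^{-L}$, lead to~\eqref{eq:trap} for all nearby data.
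\end{proof}

\section{Rates for the Adaptive Method and for a Mixture}

\subsection{The mixed method}

The following heuristic explains the exponents; it is not used in the proofs. Let $\sigma_1=\alpha=1$, pretend that $Y_k$ stays diagonal, and let $y$ be its entry for $\sigma_r=1/\kappa$. This entry has to grow from $\kappa^{-2}$ to $1$. By~\eqref{eq:Z}, while $y\le1/2$ its growth per $1/\omega$ steps is about
\[
\kappa^{-4}\quad(\uni),\qquad \kappa^{-2}y^2\quad(\ada),\qquad y^4\quad(\gram).
\]
The corresponding times are $\kappa^4$, $\kappa^4$ and $\kappa^6$. But the first method is slow because its speed never grows, and the other two are slow only while $y$ is tiny. The three speeds agree at $y=1/\kappa$, and following the largest one takes time $\kappa^3$.

This suggests the method \mix, which at each step draws
\[
\boxed{\mathbb{S}_k\ \text{uniformly at random from the three choices } I,\ X_k,\ X_kX_k^\top .}
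\]
A step still costs $O(\tau mn)$ operations, and no spectral information is needed.

\subsection{Convergence}

\begin{theorem}\label{thm:upper}
Let $0<\epsilon<1$.
\begin{enumerate}
\item If $\tau\le m$, $0<\theta<2$ and $\beta\eqdef\theta(2-\theta)$, then \ada{} satisfies
\[
\E{T_\epsilon}=O\!\left(\frac m\tau\left[\frac{\kappa^4}{\beta^2}\log\frac{2r\kappa}{\beta}+r\kappa^2+\kappa^2\log\frac1\epsilon\right]\right).
\]
\item If $\tau\le\min\{m,n\}$, then for every $\theta>0$ the method \mix{} satisfies
\[
\E{T_\epsilon}=O\!\left(\frac{\max\{m,n\}}\tau\left[(\kappa^3+\theta^2\kappa^2)\log\big(2r\kappa(1+\theta)\big)+r(\kappa^2+\theta^2)+\log\frac1\epsilon\right]\right).
\]
\end{enumerate}
\end{theorem}

The iterates do not in fact stay diagonal, and the smallest singular value of $Y_k$ need not be monotone. We work instead with a matrix that is monotone, and take the trace of its shifted inverse as a potential, in the spirit of the barrier functions of~\cite{BSS}.

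Rescale so that $\sigma_1=1$ and $\alpha=\theta$; this does not change $T_\epsilon$. Set
\[
(\lambda,b)\eqdef(0,\beta)\ \text{ for \ada},\qquad b\eqdef\kappa+\theta^2,\ \ \lambda\eqdef2b\ \text{ for \mix},
\]
and define
\[
H_*\eqdef M^{-1}+\lambda I,\qquad H_k\eqdef H_*-R_k^\top R_k,\qquad \Phi_k\eqdef\Tr{H_k^{-1}-H_*^{-1}} .
\]
In both cases $H_0=(\lambda+2\theta)I-\theta^2M\succeq bI$. By~\eqref{eq:mono}, $H_k$ is nondecreasing, so $H_k\succeq bI$ and $\Phi_k$ is nonincreasing. By Lemma~\ref{lem:inv} in the Appendix,
\begin{equation}\label{eq:Phi}
\norm{R_k}_F^2/(\kappa^2+\lambda)^2\le\Phi_k\le r/b .
\end{equation}
The next lemma is the key step. A small singular value of $Y$ weakens the adaptive sketch, but it also makes the potential more sensitive to progress.

\begin{lemma}\label{lem:key}
Suppose $\norm{Y}\le2$, and let $J\eqdef(Y-I)H^{-1}$. Let $s_1\le\dots\le s_r$ be the singular values of $Y$, let $j_1\ge\dots\ge j_r$ be those of $J$, and let $\phi_1\ge\dots\ge\phi_r$ be the eigenvalues of $H^{-1}-H_*^{-1}$. Then $\phi_i\le1/b$ and $j_i^2\ge\kappa^{-2}\phi_i$ for all $i$. Furthermore, if $s_i\le1/2$, then $\lambda+2\kappa^2s_i>0$ and
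\[
j_i\ge\frac{1}{48(\lambda+2\kappa^2s_i)} .
\]
\end{lemma}
\begin{proof}
The first claim follows from $H\succeq bI$. The second follows from Lemma~\ref{lem:inv}, which gives
\[
H^{-1}-H_*^{-1}\preceq H^{-1}R^\top RH^{-1}=J^\top M^{-1}J\preceq\kappa^2J^\top J .
\]
For the third, substitute $R=\Sigma^{-1}(Y-I)$ to get
\[
H=\lambda I+M^{-1}Y+Y^\top M^{-1}-Y^\top M^{-1}Y .
\]
Let $\mathcal{V}$ be an $i$-dimensional subspace on which $\norm{Yx}\le s_i\norm{x}$. For a unit vector $x\in\mathcal{V}$ we have $0<x^\top Hx\le t\eqdef\lambda+2\kappa^2s_i$. Let $\Pi$ be the spectral projector of $H$ for the eigenvalues at most $144t$. Then
\[
\norm{x-\Pi x}^2\le\frac{x^\top Hx}{144t}\le\frac1{144},\qquad \norm{H\Pi x}^2\le144t\,x^\top Hx\le144t^2 .
\]
Since $\norm{Y-I}\le3$,
\[
\norm{JH\Pi x}=\norm{(Y-I)\Pi x}\ge(1-s_i)-\frac3{12}\ge\frac14\ge\frac{\norm{H\Pi x}}{48t}.
\]
In particular $H\Pi$ is injective on $\mathcal{V}$. So $J$ stretches every vector of the $i$-dimensional space $H\Pi\mathcal{V}$ by at least $1/(48t)$. The Courant-Fischer theorem finishes the proof.
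\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $\omega=\tau/m$ for \ada{} and $\omega=\tau/\max\{m,n\}$ for \mix. The time $T_\epsilon$ equals the number of indices $k$ with $\norm{R_k}_F>\epsilon\kappa$. We split these into three kinds.

\medskip\noindent\emph{Steps with $\norm{Y_k}>2$.} An adaptive sketch is used with probability at least $1/3$, and for it $\norm{F}\le\norm{Y}$. Also $\norm{Y^\top(Y-I)}\ge\norm{Y}(\norm{Y}-1)\ge\norm{Y}$. Applying~\eqref{eq:decr} with $g=\norm{Y}$ shows that $\norm{R}_F^2$ decreases by at least $\omega/3$ in expectation. So the expected number of these steps is at most
\[
3\norm{R_0}_F^2/\omega\le3r(\kappa^2+\theta^2)/\omega .
\]

\medskip\noindent\emph{Steps with $\norm{Y_k}\le2$ and $\norm{R_k}_F>1/(8\kappa)$.} By Lemma~\ref{lem:basic}, $H_+\succeq H+\Delta$, where
\[
\Delta=\tfrac14(Y-I)^\top Y\Omega\Omega^\top Y^\top(Y-I)\qquad\text{or}\qquad \Delta=(Y-I)^\top\Sigma\Omega\Omega^\top\Sigma(Y-I)
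\]
for an adaptive or a uniform sketch, respectively. In both cases $\Delta\preceq9I\preceq(9/b)H$, so Lemma~\ref{lem:inv} gives
\[
\Phi-\Phi_+\ge\frac{b}{b+9}\Tr{H^{-1}\Delta H^{-1}} .
\]
The expectation of this trace is at least $\frac\omega4\norm{Y^\top J}_F^2$ for an adaptive sketch, and at least $\omega\kappa^{-2}\norm{J}_F^2$ for a uniform one. The third sketch does not increase $\Phi$. Put $\mu=0$ for \ada{} and $\mu=\kappa^{-2}$ for \mix. Then
\begin{equation}\label{eq:drift}
\Ek{\Phi-\Phi_+}\ge\frac{b\,\omega}{12(b+9)}\Tr{(YY^\top+\mu I)JJ^\top}\ge\frac{b\,\omega}{12(b+9)}\sum_{i=1}^r(s_i^2+\mu)j_i^2 .
\end{equation}
The last step is Ruhe's inequality~\cite{Ruhe}: the trace of a product of two positive semidefinite matrices is at least the sum of the products of their eigenvalues, taken in opposite orders.

We bound each term by Lemma~\ref{lem:key}. If $s_i>1/2$, the term is at least $\kappa^{-2}\phi_i/4$. If $s_i\le1/2$, then for \ada{}
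\[
s_i^2j_i^2\ge\frac{1}{96^2\kappa^4}\ge\frac{\beta\phi_i}{96^2\kappa^4}.
\]
For \mix, the inequality $b\ge\kappa$ gives $(b+\kappa^2s_i)^2\le2b^2\kappa^2(\kappa^{-2}+s_i^2)$, and so
\[
(s_i^2+\kappa^{-2})j_i^2\ge\frac{1}{2\cdot96^2\,b^2\kappa^2}\ge\frac{\phi_i}{2\cdot96^2\,b\kappa^2}.
\]
Recall that $b=\beta\le1$ in the first case and $b\ge1$ in the second. Summing over $i$ in~\eqref{eq:drift} gives $\Ek{\Phi-\Phi_+}\ge\gamma\Phi$, where
\[
1/\gamma=O\!\left(\frac{\kappa^4}{\omega\beta^2}\right)\ \text{ for \ada},\qquad 1/\gamma=O\!\left(\frac{\kappa^3+\theta^2\kappa^2}{\omega}\right)\ \text{ for \mix}.
\]
By~\eqref{eq:Phi}, $\Phi_0\le r/b$, and $\Phi_k>(8\kappa(\kappa^2+\lambda))^{-2}$ at these steps. Lemma~\ref{lem:drift} bounds their expected number by the first term of each estimate in the theorem.

\medskip\noindent\emph{Steps with $\epsilon\kappa<\norm{R_k}_F\le1/(8\kappa)$.} Here $\norm{Y-I}\le1/8$. For the adaptive sketch, the singular values of $F=\Sigma Y$ lie in $[\frac{7}{8\kappa},\frac98]$, so~\eqref{eq:Z} gives $\Ek{Z}\succeq\frac12\omega\kappa^{-2}I$. For the sketch $X_kX_k^\top$,
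\[
F=I+\Sigma R^\top+MR\Sigma^{-1}+MRR^\top ,
\]
so $\norm{F-I}\le1/3$ and the expected projector is at least $\frac14\omega I$. Thus \mix{} has $\Ek{Z}\succeq\frac1{12}\omega I$. Now apply Lemma~\ref{lem:drift} to $\Psi_k=\min\{\norm{R_k}_F^2,1\}$ with $\delta=\epsilon^2$. The expected number of these steps is $O(\omega^{-1}\kappa^2(1+\log\frac1\epsilon))$ for \ada{} and $O(\omega^{-1}(1+\log\frac1\epsilon))$ for \mix.
\end{proof}

\section{Lower Bounds}

\subsection{Product rules}

A \emph{product rule of length $\ell$} takes $\mathbb{S}_k$ to be a product of at most $\ell$ factors from
\[
\{A,\ A^\top,\ X_0,\ X_0^\top,\ \dots,\ X_k,\ X_k^\top\},
\]
where the empty product is $I$. The choice may be random, and may depend arbitrarily on $A$ and on the past. The set $C$ is then drawn uniformly as before. All four methods above are product rules of length $2$.

A single family of matrices is hard for all such rules. For $n\ge5\tau$, $0<\sigma<1$ and $1\le a\le\sqrt2$, let $v\in\R^{n-2}$ be the unit vector with equal positive entries and put
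\begin{equation}\label{eq:hard}
P\eqdef I-vv^\top,\qquad A_0\eqdef P+\sigma vv^\top,\qquad A\eqdef\diag(A_0,\,aI_2)\in\R^{n\times n}.
\end{equation}
We start at $X_0=A^\top$, so $\kappa=a/\sigma$ and $\theta=a^2$. The last block only serves to adjust $\theta$. The choice $a=1$ gives $\alpha=\sigma_1^{-2}$, and the choice $a^2=(3-\sigma^2)/2$ gives the recommended value~\eqref{eq:default}.

\subsection{The number of iterations}

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ such that the following holds. Let $A$ be given by~\eqref{eq:hard} with $\sigma\le1/100$, and let $X_0=A^\top$. With probability at least $3/4$,
\[
\norm{X_k-A^\dagger}\ge\tfrac12\norm{A^\dagger}\qquad\text{for all }k\le c\,\frac n\tau\,\kappa^{d},
\]
where
\begin{enumerate}
\item $d=3$ for every product rule of length $\ell\ge1$ with $\sigma\le1/(100\ell^4)$;
\item $d=4$ for \uni{} and for \ada;
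\item $d=6$ for \gram.
\end{enumerate}
\end{theorem}
\begin{proof}
The iterates and the matrices $\mathbb{S}_k$ are block diagonal, and we follow only the first block. At most $\tau$ of its columns are selected, each with probability $\omega=\tau/n$. We work in the original coordinates, so $Z$ projects onto the span of the selected columns of $F\eqdef A_0^2\mathbb{S}$. In this proof $\mathbf{E}_k$ also conditions on the choice of $\mathbb{S}_k$.

The initial error is $(\sigma-1/\sigma)vv^\top$. Therefore at all times
\[
X=P+xv^\top,\qquad X-A_0^{-1}=pv^\top,\qquad p=x-v/\sigma,\qquad p_+=(I-Z)p .
\]
Write $x=\xi v+h$ with $h\perp v$. Initially $\xi=\sigma$ and $h=0$. Since $\norm{p}\le1/\sigma$, we have $\xi\ge0$. The error is at least $1/\sigma-\xi$, so it suffices to show that $\xi\le1/(2\sigma)$ for long enough.

\medskip\noindent\emph{One step.} Suppose that
\begin{equation}\label{eq:form}
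\mathbb{S}=P+\chi vv^\top+D,\qquad |\chi|\le1,\qquad \norm{D}\le1/4,
\end{equation}
and let $w\eqdef\mathbb{S}^\top v$. If $y$ is supported on the selected indices, then $(v^\top y)^2\le\frac{\tau}{n-2}\norm{y}^2\le\frac13\norm{y}^2$. Hence
\[
\norm{Fy}\ge\norm{P\mathbb{S}y}\ge\norm{Py}-\tfrac14\norm{y}\ge\tfrac12\norm{y},\qquad v^\top Fy=\sigma^2w^\top y .
\]
Since $\norm{Zv}$ is the maximum of $v^\top Fy/\norm{Fy}$ over such $y$, we get $\norm{Zv}\le2\sigma^2\norm{w_C}$, where $w_C$ consists of the selected entries of $w$. So $\eta\eqdef\sigma^{-2}\norm{Zv}^2$ satisfies
\begin{equation}\label{eq:eta}
\Ek{\eta}\le4\omega\sigma^2\norm{w}^2,\qquad \Ek{\eta^2}\le16\omega\sigma^4\norm{w}^4 .
\end{equation}
Also $\norm{F}\le5/4$ and $\norm{F^\top h}=\norm{h+D^\top h}\ge\frac34\norm{h}$. As in~\eqref{eq:Z}, this gives
\begin{equation}\label{eq:Zh}
\Ek{\norm{Zh}^2}\ge\tfrac13\omega\norm{h}^2 .
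\end{equation}

To control $\xi$ we use
\[
\Lambda\eqdef\xi+\frac\sigma2\norm{x}^2=2\xi+\frac\sigma2\norm{p}^2-\frac1{2\sigma},
\]
which satisfies $\Lambda\ge\xi\ge0$ and $\Lambda_0\le\frac32\sigma$. We have
\[
\Lambda_+-\Lambda=-2(Zv)^\top Zp-\frac\sigma2\norm{Zp}^2\le\frac2\sigma\norm{Zv}^2=2\sigma\eta ,
\]
and so
\begin{equation}\label{eq:Lam}
\Ek{\Lambda_+}\le\Lambda+8\omega\sigma^3\norm{w}^2 .
\end{equation}

To control $h$, let $u\eqdef\norm{h}^2$. We have $h_+=P\big[(I-Z)h-(v^\top p)Zv\big]$. The two terms in brackets are orthogonal and $|v^\top p|\le1/\sigma$. Thus $u_+\le u-\norm{Zh}^2+\eta$. Because $0\le\norm{Zh}^2\le u$, it follows that
\[
u_+^2\le u^2-u\norm{Zh}^2+2u\eta+\eta^2 .
\]
Insert~\eqref{eq:eta} and~\eqref{eq:Zh}, and use $-u^2/3+8ut\le48t^2$ with $t=\sigma^2\norm{w}^2$. This yields
\begin{equation}\label{eq:u}
\Ek{u_+^2}\le u^2+64\omega\sigma^4\norm{w}^4 .
\end{equation}

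\medskip\noindent\emph{Stopping.} Given $\xi_*\le1/(2\sigma)$ and $h_*$, let $\zeta$ be the first $k$ with $\xi_k>\xi_*$ or $\norm{h_k}>h_*$. Suppose that~\eqref{eq:form} and $\norm{w}\le w_*$ hold at every step $k<\zeta$. Sum~\eqref{eq:Lam} and~\eqref{eq:u} up to time $\min\{K,\zeta\}$ and apply Markov's inequality to obtain
\begin{equation}\label{eq:exit}
\mathbf{P}(\zeta\le K)\le\frac{\frac32\sigma+8\omega K\sigma^3w_*^2}{\xi_*}+\frac{64\omega K\sigma^4w_*^4}{h_*^4}.
\end{equation}

\medskip\noindent\emph{Choice of thresholds.} Suppose $\xi_*\le1$ and $h_*\le1/(5\ell)$. Before time $\zeta$, each admissible factor is within $h_*$ of a matrix $P+\chi vv^\top$ with $|\chi|\le1$. Such matrices have norm one and are closed under multiplication. So a product of at most $\ell$ factors satisfies~\eqref{eq:form}, with $\norm{D}\le(1+h_*)^\ell-1\le e^{1/5}-1<1/4$. For $\mathbb{S}=I$, condition~\eqref{eq:form} holds without any restriction. Finally $X^\top v=\xi v$ and $XX^\top v=\xi x$. We may therefore use the following values.
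\begin{center}
\begin{tabular}{lllll}\hline
rule & $\xi_*$ & $h_*$ & $w_*$ & right side of~\eqref{eq:exit} is at most\\\hline
length $\ell$ & $1$ & $1/(5\ell)$ & $5/4$ & $0.15+O(\omega K(\sigma^3+\ell^4\sigma^4))$\\
\uni & $1/(2\sigma)$ & $\infty$ & $1$ & $0.15+O(\omega K\sigma^4)$\\
\ada & $10\sigma$ & $10\sigma$ & $10\sigma$ & $0.15+O(\omega K\sigma^4)$\\
\gram & $10\sigma$ & $10\sigma$ & $100\sqrt2\,\sigma^2$ & $0.15+O(\omega K\sigma^6)$\\\hline
\end{tabular}
\end{center}
In the first row $\ell^4\sigma\le1$, and in all rows $\kappa\le\sqrt2/\sigma$. So $\mathbf{P}(\zeta\le K)\le1/4$ whenever $K\le c\kappa^d/\omega$ and $c$ is small enough.
\end{proof}

The third case agrees with the observation in~\cite{GR} that $X_k$ is a better sketch than $X_kX_k^\top$, even though the latter has the better rate near the solution. Combining the upper and lower bounds determines the exponents.

\begin{corollary}\label{cor}
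Let $n\ge5\tau$, $\ell\ge2$, $\kappa\ge\max\{n,200\ell^4\}$ and $\alpha=\sigma_1^{-2}$. For a given rule, let $\mathcal{T}$ be the supremum of $\E{T_{1/4}}$ over $n\times n$ matrices with condition number $\kappa$. Up to absolute constant factors,
\begin{enumerate}
\item \uni{} and \ada{} satisfy $\frac n\tau\kappa^4\le\mathcal{T}\le\frac n\tau\kappa^4\log\kappa$;
\item \gram{} satisfies $\mathcal{T}\ge\frac n\tau\kappa^6$;
\item every product rule of length $\ell$ satisfies $\mathcal{T}\ge\frac n\tau\kappa^3$, and \mix{} satisfies $\mathcal{T}\le\frac n\tau\kappa^3\log\kappa$.
\end{enumerate}
If also $\kappa\ge n^2$, then items 2 and 3 hold for the start~\eqref{eq:default} as well.
\end{corollary}
\begin{proof}
The lower bounds follow from Theorem~\ref{thm:lower} with the values of $a$ given after~\eqref{eq:hard}. The upper bounds for \ada{} and \mix{} follow from Theorem~\ref{thm:upper}, using $r\le n\le\kappa$ and $\theta=1$. For the start~\eqref{eq:default} use $\theta^2\le n^2\le\kappa$ instead. For \uni, the bound~\eqref{eq:Z} gives $\Ek{Z_k}\succeq\frac\tau n\kappa^{-4}I$, and we apply Lemma~\ref{lem:drift} to $\norm{R_k}_F^2$.
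\end{proof}

The restriction to products is needed in Theorem~\ref{thm:lower}. For $a=1$, the difference $\mathbb{S}_0=I-X_0A$ solves~\eqref{eq:hard} in one step as soon as a column of the first block is selected.

\section{Conclusions and Future Work}

Sketching with the current iterate improves the \texttt{SATAX} method near the solution, but on its own it does not improve the worst-case exponent of $\kappa$ for reaching that region. It can also lead to a wrong limit when $\alpha\sigma_1^2>2$. Mixing the three sketches of~\cite{GR} removes the wrong limits and gives a final rate independent of $\kappa$. It also lowers the exponent from $4$ to $3$, which is the best possible for product rules of bounded length from the starting points we considered.

Several questions remain. Our lower bounds cover $1\le\alpha\sigma_1^2\le2$, and we do not know whether a much larger $\alpha$ or a sketch built from the residual gives a smaller exponent on all matrices. We also do not know whether the term $r\kappa^2$ in Theorem~\ref{thm:upper} is necessary. Finally, our arguments rely on the monotonicity of $R_k^\top R_k$, which the symmetric method \texttt{SAXAS} of~\cite{GR} lacks, so they do not settle the convergence of its adaptive variant.

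\section{Appendix}

We record two standard facts used above.

\subsection{Differences of inverses}

\begin{lemma}\label{lem:inv}
If $H\succ0$ and $G\succeq0$, then
\[
(H+G)^{-1}G(H+G)^{-1}\preceq H^{-1}-(H+G)^{-1}\preceq H^{-1}GH^{-1}.
\]
If also $G\preceq tH$, then $H^{-1}-(H+G)^{-1}\succeq(1+t)^{-1}H^{-1}GH^{-1}$.
\end{lemma}
\begin{proof}
Multiply on both sides by $H^{1/2}$ and diagonalize $H^{-1/2}GH^{-1/2}$. The claims become $g/(1+g)^2\le g/(1+g)\le g$ for $g\ge0$, and $g/(1+g)\ge g/(1+t)$ for $0\le g\le t$.
\end{proof}

\subsection{A drift lemma}

The following is a version of the multiplicative drift theorem~\cite{DJW}.

\begin{lemma}\label{lem:drift}
Let $\Psi_k\ge0$ be a nonincreasing adapted sequence with $\Psi_0$ deterministic, and let $\gamma,\delta>0$. Let $\mathcal{G}_k$ be events determined by the first $k$ steps, on which $\Psi_k>\delta$ and $\Ek{\Psi_k-\Psi_{k+1}}\ge\gamma\Psi_k$. Then
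\[
\sum_{k\ge0}\mathbf{P}(\mathcal{G}_k)\le\gamma^{-1}\big(1+\log\max\{1,\Psi_0/\delta\}\big).
\]
\end{lemma}
\begin{proof}
Let $\psi(x)=x/\delta$ for $0\le x\le\delta$ and $\psi(x)=1+\log(x/\delta)$ for $x>\delta$. This function is nonnegative, increasing and concave. So $\psi(\Psi_k)-\psi(\Psi_{k+1})$ is always nonnegative, and on $\mathcal{G}_k$ it is at least $(\Psi_k-\Psi_{k+1})/\Psi_k$. Taking expectations and summing gives $\gamma\sum_k\mathbf{P}(\mathcal{G}_k)\le\psi(\Psi_0)$.
\end{proof}

\end{document}
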